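# Safe Optimization over General Model Classes at the Cost of an Ordered Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many noisy samples are needed to maximize an unknown function when no sampled value may fall below a safety threshold. The guarantee for SafeOpt and its successors assumes a kernel model and is quadratic in the information gain. We allow any finite union of convex models, required to hold only on the reachable region. We replace the information gain by a linear program: the cheapest experimental design that respects the order in which decisions become safe. Our algorithm, CascadeOpt, finds the safely reachable optimum at this cost, up to logarithmic factors. For every symmetric convex model and every order, we prove a lower bound that matches up to these factors and a constant in the accuracy. Under the assumptions of SafeOpt, our bound can be polynomially smaller than even a bound linear in the information gain. For general models the order is essential: rearranging the same decisions can change the cost from polynomial to exponential.

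## 1. Introduction

An experimenter who must avoid harm cannot measure wherever a measurement would be most informative. In dose escalation, each dose must be justified by the doses already cleared. In controller tuning, the most revealing settings may be the last to be declared safe. The cost of such an experiment depends both on what is known about the response and on the order in which decisions become available.

Sui et al. (2015) formalized this problem for Lipschitz functions of bounded norm in a reproducing kernel Hilbert space (RKHS). Their main theorem shows that SafeOpt stays safe and finds an $\epsilon$-optimal reachable decision once
$$t/(\beta_t\gamma_t)\gtrsim|\bar R_0(S_0)|/\epsilon^2 .$$
Here $\bar R_0(S_0)$ is the reachable set, $\gamma_t$ is the maximum information gain of Srinivas et al. (2010), and $\beta_t\gtrsim\gamma_t$ scales the confidence intervals. We reach the same conclusions under weaker assumptions, with a complexity measure that accounts for the order.

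**Related work.** The closest improvement is due to Prajapat et al. (2024), who complete safe exploration once $t/(\beta_t\gamma_t)\gtrsim\epsilon^{-2}$. Bottero et al. (2024) and Hübotter et al. (2024) dispense with the Lipschitz constant and keep the same confidence widths. Losalka & Scarlett (2023) observe that sampling every reachable decision separately costs about $\epsilon^{-2}$ per decision. The inflation by $\beta_t$ cannot simply be dropped from intervals that must hold under all adaptive designs (Lattimore, 2023; Hu & Simchi-Levi, 2026).

Several of our tools have earlier sources. Designs that separate hypotheses go back to Chernoff (1959). Estimation by linear tests between convex sets follows Donoho (1994) and Juditsky & Nemirovski (2020). We build the design by online covering (Buchbinder & Naor, 2009). From adaptive data analysis we take description-length bounds and the idea of consulting held-out data only to correct a guess (Hardt & Rothblum, 2010; Blum & Hardt, 2015; Dwork et al., 2015). Our corrections use the update of Cesa-Bianchi et al. (2007), and our trimming step adapts filtering from robust statistics (Diakonikolas et al., 2016).

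**Our contributions.** We introduce the *ordered design cost* and show that it bounds the sample complexity of safe optimization for any finite union of convex models (Theorem 1). At each accuracy, the bound charges only for near-maximizers and for decisions at or beyond the current frontier. We prove a corresponding lower bound for every symmetric convex model and every order (Theorem 2). We also show that the cost is not determined by the information gain, the eluder dimension, or the cost of unconstrained optimization. The main technical step is a cascade of held-out samples that lets a sparse random design be reused as the safe set grows.

## 2. Problem Statement

Let $D$ be a set of $n$ decisions with metric $d$, and let $f:D\to[-1,1]$ be unknown. Sampling $x_t$ returns $y_t$. A decision is safe if $f(x)\ge h$, and a nonempty seed set $S_0$ is given.

**Optimization goal.** Following Sui et al. (2015), put
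$$R_\epsilon(S)=S\cup\{x:\ f(z)-\epsilon-Ld(z,x)\ge h\text{ for some }z\in S\}.$$
Let $\bar R_\epsilon(S_0)$ be the closure of $S_0$ under $R_\epsilon$, and let $f^*_\epsilon$ be the maximum of $f$ on it. We want to recommend a decision of value at least $f^*_\epsilon-\epsilon$ while sampling only safe decisions.

**Regularity assumptions.**

- **(A1)** $|y_t|\le1$, and the mean of $y_t$ given $x_t$ and the entire past is $f(x_t)$.
- **(A2)** $f$ is $L$-Lipschitz, and $f\ge h$ on $S_0$.
- **(A3)** A known model $\mathcal F\subseteq[-1,1]^D$ is a union of nonempty compact convex sets $\mathcal F_1,\dots,\mathcal F_J$. Some $f^\circ\in\mathcal F$ equals $f$ on $\bar R_0(S_0)$.

Sui et al. assume $\|f\|_k^2\le B$ and martingale noise bounded by $\sigma_0$. After dividing by $\sigma_0+\sqrt{B\max_xk(x,x)}$, this is the case $J=1$ in which $\mathcal F$ consists of the $L$-Lipschitz functions in the RKHS ball. Assumption (A3) also covers misspecified kernels, shape constraints, sparse models and finite lists of candidate kernels.

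**The ordered design cost.** A *safe order* $\pi$ is a listing of $\bar R_0(S_0)$ that begins with the seeds, and in which every other $x$ has an earlier $z$ with $f(z)-Ld(z,x)\ge h$. Let $\pi[x]$ contain all seeds and all decisions up to and including $x$. For $A\subseteq\bar R_0(S_0)$, define $\Lambda_\pi(A,\eta)$ as the least total weight $|w|=\sum_zw(z)$ of a function $w\ge0$ such that
$$\sum_{z\in\pi[x]}w(z)\big(g(z)-g'(z)\big)^2\ge1\quad\text{whenever }x\in A,\ g,g'\in\mathcal F,\ |g(x)-g'(x)|\ge\eta. \tag{1}$$
Thus two candidates that disagree at $x$ must be distinguishable using decisions available by the time $x$ is reached. Put
$$\Lambda(A,\eta)=\max_{\pi\text{ safe}}\Lambda_\pi(A,\eta).$$
This quantity is monotone and subadditive in $A$, and nonincreasing in $\eta$.

**Failure of naive approaches.** The order in which an algorithm finds safe decisions depends on the noise, so fixed-design confidence bounds do not apply. Drawing a fresh design after each expansion may repeat its cost $n$ times. Confidence bounds uniform over the model multiply the cost by the complexity of the model, which is the role of $\beta_t$. Finally, the weights in (1) can be far below one, and rounding them up can cost $n$ samples.

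## 3. The CascadeOpt Algorithm

The outer loop keeps intervals $[\ell(x),u(x)]$ and a certified set $S$. It uses the expanders and maximizers of SafeOpt,
$$G=\{x\in S:\ u(x)-Ld(x,x')\ge h\text{ for some }x'\notin S\},\qquad M=\{x\in S:\ u(x)\ge\max_S\ell\}.$$
To *expand*, it repeatedly adds to $S$ any $x$ with $\ell(z)-Ld(z,x)\ge h$ for some $z\in S$. Its recommendation is always $\hat x\in\arg\max_S\ell$. All unspecified choices follow fixed deterministic rules.

**Algorithm 1** CascadeOpt

```
Input: D, model F, Lipschitz constant L, seeds S_0, threshold h, δ
ℓ ← −1 and u ← 1 on D;  S ← S_0;  expand
for phase j = 0, 1, 2, ... do
    ε_j ← 2^(−j)
    start a new estimator with η = ε_j/2 and δ' = δη
    while some x in G ∪ M has u(x) − ℓ(x) > ε_j do
        c ← Estimate(x, S)
        ℓ(x) ← max{ℓ(x), c};  u(x) ← min{u(x), c + ε_j}
        expand
```

We call each use of Estimate a *request*. A phase requests each decision at most once. The estimator has parameters
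$$I=\lceil\log_2(4n/\eta)\rceil\ge3,\qquad H=I+\ln(J/\delta'),\qquad\kappa=\frac1{36I},\qquad\lambda=2\cdot10^6I^3H.$$
Write $\langle g,g'\rangle_w=\sum_zw(z)g(z)g'(z)$, with seminorm $\|\cdot\|_w$.

**Sampling criterion.** The estimator starts with $w=0$. On request $(x,S)$, it sets $w(z)=1/n$ for each $z\in S$ that has weight zero. Then, while some $g,g'\in\mathcal F$ satisfy $|g(x)-g'(x)|\ge\eta$ and $\|g-g'\|_w<1$, it updates pointwise
$$w\leftarrow w\cdot\big(1+(g-g')^2/4\big). \tag{2}$$
It then sets $v=\lceil nw\rceil/n$.

Data are stored in $I$ *layers*. If request number $r$ raises $v(z)$ by $\Delta>0$, each layer takes an independent Poisson$(\lambda\Delta)$ number of samples at $z$. Each observation $y$ is replaced by a random sign with mean $y$.

This creates two *cells* $\omega=(r,z,b)$, one for each $b=\pm1$, with size $\Delta(\omega)=\Delta$. Let $N_i(\omega)$ count the signs equal to $b$ among these samples in layer $i$, and write $\bar\omega=(r,z,-b)$. Inner products without a subscript are sums over cells.

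**Confidence-based classification.** For each level $c\in\{-1-\eta,-1,\dots,1\}$, consider the nonempty sets among the *upper pieces* $\mathcal F_l\cap\{g(x)\ge c+\eta\}$ and the *lower pieces* $\mathcal F_l\cap\{g(x)\le c\}$. For each upper and lower piece at the same level, take a pair $g_1,g_0$ from them that is closest in $\|\cdot\|_v$, and form the *query*
$$a=(g_1-g_0)/\|g_1-g_0\|_v .$$
The denominator is at least 1, so $|a|\le2$ and $\|a\|_v=1$.

The cascade below returns an estimate $Y$ of $\langle a,f\rangle_v$. If $Y>\langle a,g_0+g_1\rangle_v/2$, we mark the lower piece as rejected. Otherwise we mark the upper piece. All pairs are compared regardless of earlier answers. A level *passes* if all its lower pieces are rejected, and Estimate returns the highest passing level. The lowest level always passes, and the highest never does.

**The cascade.** Layer $i$ has a mask $\mu_i$, equal to 1 on new cells. For $i<I$, a *tracker* $C_i$ equals $\Delta$ on new cells. Put
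$$\hat N_i=\mu_iN_i/\lambda,\qquad\hat Z_i(\omega)=\hat N_{i+1}(\omega)+\hat N_i(\bar\omega).$$
For a query $a$, define $q(r,z,b)=b\,a(z)$ on existing cells, and $q=0$ on cells created later. Then proceed as follows.

1. *Trim.* For each $i\le I$, while $\langle\hat N_i,q^2\rangle>4$, set $\mu_i\leftarrow\mu_i(1-q^2/4)$.
2. *Correct.* For each $i<I$, while $|\langle\hat Z_i-C_i,q\rangle|>9\kappa$, set $C_i\leftarrow C_i(1+\kappa sq)$, where $s$ is the sign of that inner product.
3. *Answer.* Return $Y=\langle\hat N_1+\sum_{i<I}C_i,\ q\rangle$.

**Discussion.** Since $q(\bar\omega)=-q(\omega)$, we have $\langle\hat Z_i,q\rangle=\langle\hat N_{i+1}-\hat N_i,q\rangle$. Telescoping gives
$$|Y-\langle\hat N_I,q\rangle|\le9\kappa I=1/4. \tag{3}$$
The answer is therefore close to that of the top layer. However, layers above the first influence it only through trims and corrections. Before trimming, each tracker follows pure noise with a known mean, and many corrections are needed only if much information about that noise has already leaked. We show that the bound on the number of corrections halves at each layer, so the top layer remains almost independent of the queries.

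## 4. Theoretical Results

The guarantee rests on the following lemma, which uses only (A1).

**Lemma 1.** *Condition on the history before a phase. With probability at least $1-\delta'$, the phase terminates, every query satisfies $|Y-\langle a,f\rangle_v|<1/2$, and the phase takes at most $\lambda(2I|v|+1)$ samples, where $|v|$ is the final total weight.*

The decisions that may still matter once accuracy $\epsilon$ has been reached are
$$A_\epsilon=\big\{x\in\bar R_0(S_0):\ f(x)\ge f^*_\epsilon-2\epsilon,\ \text{ or }\ f(x)+\epsilon-Ld(x,x')\ge h\text{ for some }x'\notin\bar R_\epsilon(S_0)\big\}.$$

**Theorem 1.** *Assume (A1)–(A3), and let $\delta\in(0,1)$. For an absolute constant $c_0$, define*
$$t^*(\epsilon)=c_0\ln^5\!\Big(\frac{2n}\epsilon\Big)\ln\!\Big(\frac{2nJ}{\epsilon\delta}\Big)\sum_{j=0}^{\lceil\log_2(1/\epsilon)\rceil}\Big(1+\Lambda\big(A_{2\epsilon_j},\epsilon_j/2\big)\Big).$$
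*With probability at least $1-\delta$, CascadeOpt has both of the following properties.*

- *Every sampled or recommended decision is safe.*
- *For every $\epsilon\in(0,1]$, after at most $t^*(\epsilon)$ samples and from then on, $S\supseteq\bar R_\epsilon(S_0)$ and $f(\hat x)\ge f^*_\epsilon-\epsilon$.*

The proof combines Lemma 1 with the fact that update (2) spends only a logarithmic factor more than a design that knows the order in advance. Appendix A contains all proofs. Writing $\tilde O$ for bounds up to logarithmic factors, the theorem gives in particular
$$t^*(\epsilon)=\tilde O\big(1+\Lambda(\bar R_0(S_0),\epsilon/4)\big). \tag{4}$$

**Necessity of the design cost.** Let $\mathcal G=-\mathcal G$ be any compact convex set of functions from $\{z_1,\dots,z_m\}$ to $[-1/8,1/8]$, and let $0<\epsilon\le1/16$. Its *chain problem* has one more decision $z_{m+1}$. The model $\mathcal F$ consists of the members of $\mathcal G$ extended by the value $1/8$ there, and
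$$S_0=\{z_1\},\qquad Ld(z_i,z_j)=|i-j|/4,\qquad h=-1/4-\epsilon.$$
Observations are independent signs with mean $f(x_t)$. Let $f_0\in\mathcal F$ extend the zero function. Its only safe order is $z_1,\dots,z_{m+1}$, and only $z_{m+1}$ meets the optimization goal.

**Theorem 2.** *Let $\delta<1/4$. Suppose that, for every $f$ satisfying (A1)–(A3) in the chain problem, an algorithm samples and recommends only safe decisions with probability at least $1-\delta$. If on $f_0$ it recommends $z_{m+1}$ within $t$ samples with probability at least $1/2$, then*
$$t\ge2\,\Lambda(D,3\epsilon)\ln\frac1{4\delta}.$$

On this instance, for every symmetric convex model and every order, (4) is thus optimal up to factors polylogarithmic in $n/\epsilon$ and a factor 12 in the accuracy.

**Bounding the design cost.** Let $E(A,\eta)$ be the length of the longest sequence $x_1,x_2,\dots$ in $A$ in which each $x_t$ admits $g,g'\in\mathcal F$ with $|g(x_t)-g'(x_t)|\ge\eta$ and $\sum_{i<t}(g-g')^2(x_i)<\eta^2$. This is the eluder dimension of Russo & Van Roy (2013) at a single scale. For a kernel $k$ and a parameter $\sigma>0$, let $\gamma_t(A)$ be the maximum of $\frac12\ln\det(\mathrm{Id}+\sigma^{-2}K)$ over kernel matrices $K$ of at most $t$ points of $A$, repetitions allowed.

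**Proposition 1.**

*(i) For every model, $\Lambda(A,\eta)\le E(A,\eta)/\eta^2$. Conversely, if $\mathcal G$ as above has eluder dimension $E$ at scale $\eta$, then its restriction to some sequence of decisions has a chain problem with $\Lambda(D,\eta)\ge E/(8\eta^2)$.*

*(ii) Suppose that, on $A$, each member of $\mathcal F$ is uniformly within $\zeta$ of a function with $\|\cdot\|_k^2\le B$, where $B>0$. Write $\gamma=\gamma_t(A)$. If $t\ge\lceil64B\sigma^2/\eta^2\rceil(3\gamma+1)$ and $\zeta\le\eta/(8+8\sqrt{3\gamma})$, then $\Lambda(A,\eta)\le12\gamma/\eta^2$.*

## 5. Examples

**Kernel models.** Under the assumptions of Sui et al., Proposition 1(ii) applies with $\zeta=0$. Up to logarithms, Theorem 1 then removes both $|\bar R_0(S_0)|$ and the second factor of $\gamma_t$ from their bound. Moreover, the information gain at each accuracy is needed only on $A_{2\epsilon_j}$.

**Kernel and Lipschitz structure together.** Even under these assumptions, the information gain can overstate the cost polynomially. Let $D=D_1\times D_2$ be a Euclidean grid in $[0,1]^p\times[0,1]^p$ whose mesh is a sufficiently high power of $\epsilon$. Fix $p$, $B$ and $L$, and take
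$$k\big((x_1,x_2),(x_1',x_2')\big)=(1+x_1^\top x_1')\,e^{-\|x_2-x_2'\|}.$$
Here $\gamma_t=\Omega(t^{p/(p+1)})$ over the relevant range of $t$ (see Ma & Scarlett, 2026, Table 1, for the exponential kernel). Even the condition $t/\gamma_t\ge\epsilon^{-2}$ therefore requires $t=\Omega(\epsilon^{-2-2p})$. A Lipschitz cover of $D$ gives the same exponent.

Now split $D_2$ into $\tilde O(\eta^{-p})$ parts whose diameter is a small multiple of $\eta/\sqrt{\ln(1/\eta)}$. Over each part, a member of $\mathcal F$ is close to one of its slices. That slice has squared norm at most $B$ for the kernel $1+x_1^\top x_1'$, whose information gain is $O(\ln t)$. Proposition 1(ii) and subadditivity give
$$t^*(\epsilon)=\tilde O(\epsilon^{-2-p}).$$

**The same decisions in two orders.** We adapt a construction of Du et al. (2020). For large $p$, Hoeffding's inequality gives $m=\lfloor e^{p/10^4}\rfloor$ vectors $\phi_i\in\{\pm p^{-1/2}\}^p$ with pairwise inner products at most $1/50$ in absolute value. The decisions are these vectors and the $p$ basis vectors. For $\epsilon\le1/30$, let $\mathcal G$ contain the functions $\theta^\top z+\xi(z)$ with $\|\theta\|\le1/10$, $|\xi|\le\epsilon/16$, and $\xi=0$ on the basis.

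Suppose the basis comes first in the chain. Two functions that differ by $\epsilon/4$ somewhere have parameters at distance at least $\epsilon/8$. Weight $64/\epsilon^2$ on each basis vector is therefore feasible, and $t^*(\epsilon)\le\mathrm{poly}(p,\ln\frac1{\epsilon\delta})/\epsilon^2$.

Suppose instead that the basis comes last. Taking $\theta=3\epsilon\phi_i$ and cancelling with $\xi$ gives a function equal to $3\epsilon$ at $\phi_i$ and zero at every other $\phi_j$. Thus $\Lambda(D,3\epsilon)\ge m/(9\epsilon^2)$, and by Theorem 2 every safe algorithm needs $e^{\Omega(p)}/\epsilon^2$ samples when $\delta\le1/8$.

The model, the true function and the reachable set are the same in both cases. No measure depending only on them can describe both costs.

## 6. Conclusions

An ordered design problem bounds the cost of safe optimization for general models, and determines it on chain problems for every symmetric convex model.

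The results have several limits. When there are many safe orders, our upper bound uses the worst one. The lower bound uses the freedom that (A3) leaves outside the reachable set. The logarithmic overhead and the constants are large, so the bound of Prajapat et al. (2024) can be smaller when $\gamma_t$ is itself polylogarithmic or $D$ is exponentially large. Finally, replacing observations by signs forgoes any gain from noise much smaller than the range of $f$.

## References

Blum, A. and Hardt, M. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

Bottero, A. G., Luis, C. E., Vinogradska, J., Berkenkamp, F., and Peters, J. Information-theoretic safe Bayesian optimization. arXiv:2402.15347, 2024.

Buchbinder, N. and Naor, J. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

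Chernoff, H. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

Donoho, D. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

Du, S., Kakade, S., Wang, R., and Yang, L. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.

Hardt, M. and Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

Hu, H. and Simchi-Levi, D. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

Hübotter, J., Sukhija, B., Treven, L., As, Y., and Krause, A. Transductive active learning: Theory and applications. *NeurIPS*, 2024.

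Juditsky, A. and Nemirovski, A. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, 2020.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

Losalka, A. and Scarlett, J. Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*, 2023.

Ma, C. and Scarlett, J. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

Prajapat, M., Köhler, J., Turchetta, M., Krause, A., and Zeilinger, M. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.

Russo, D. and Van Roy, B. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

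Sui, Y., Gotovos, A., Burdick, J., and Krause, A. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.

## A. Proofs

**Note.** Until the end of the proof of Lemma 1, we fix a phase and condition on the history before it. We say that $w^*\ge0$ *serves* a request $(x,S)$ if it satisfies (1) for this $x$, with $S$ in place of $\pi[x]$.

**Lemma 2.** *The loop (2) always terminates, and $|v|\le2^{4I}$. If $w^*$ serves all requests of the phase, then $|v|\le2+8I|w^*|$.*

*Proof.* After $m$ updates, put $W=1+m/4$. Initializations contribute at most 1 to $|w|$, and each update adds less than $1/4$. Hence $|w|\le W$.

Since $\log_2(1+y)\ge y$ on $[0,1]$, each update raises $\sum_{z:\,w(z)>0}w^*(z)\log_2(nw(z))$ by at least $1/4$. Initializations leave this sum unchanged, so
$$W-1\le|w^*|\log_2(nW).$$
The constant function $\eta^{-2}$ serves every request. Using it and $\log_2y\le2\sqrt y$ gives $\sqrt W\le3n^{3/2}\eta^{-2}$, and therefore $2nW\le2^{4I}$. Substituting back gives $W\le1+4I|w^*|$. Finally, $v\le2w$. □

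**Note.** By (A1), each sign has mean $f(z)$ given the past. By Poisson thinning, the new counts at each request are conditionally independent, with
$$N_i(r,z,b)\sim\mathrm{Poisson}\big(\lambda\,\Delta(r,z,b)\,(1+bf(z))/2\big).$$
The algorithm uses only these counts. We may therefore generate them by applying Poisson quantile functions to independent uniform variables $U_i(r,z,b)$, drawn in advance for all $i\le I$, $r\le n$, $z\in D$ and $b=\pm1$.

Let $K_i=2^{I-i}$. The *stopped run* is the phase, halted immediately if some layer $i$ is trimmed $K_i$ times or some tracker $i$ is corrected $K_i$ times. At its end, let $T$ be the number of samples and $m_i$ the number of trims of layer $i$. On its cells, define
$$\rho_i=\langle N_i,1-\mu_i\rangle,\qquad Z_i(\omega)=N_{i+1}(\omega)+N_i(\bar\omega),\qquad\psi_i=\ln\big(C_i/\Delta+e^{-7I}\big).$$

**Lemma 3.** *With probability at least $1-\delta'$, the stopped run satisfies:*

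*(a) $\rho_i-\lambda m_i/2\le16K_iH$ for all $i\le I$;*

*(b) $\langle Z_i,\psi_i\rangle-\lambda\langle\Delta,e^{\psi_i}-1\rangle\le16K_iH$ for all $i<I$;*

*(c) $\pm\frac18\big(\langle N_I,q\rangle-\lambda\langle a,f\rangle_v\big)-\frac\lambda{64}\le16H$ for every query, with $v$ taken at the time of that query;*

*(d) $T\le\lambda(2I|v|+1)$.*

*Proof. Short descriptions.* There are at most $Q=2nJ^2/\eta$ queries, and $2Q+2\le2^{I+1}J^2\le e^{2H}$. The *log* of a mask or tracker lists its updates in order, each by its query number and, for trackers, its sign. A log with index $j$ takes at most $(2Q+1)^{K_j}$ values.

For $i\ge2$, let the *$i$-th description* consist of the logs of masks $j\ge i$ and trackers $j\ge i-1$. These have at most $6K_i$ entries in total. Let the first description consist of all logs and all levels returned by Estimate. These logs have at most $4K_1$ entries, and there are at most $(2/\eta+2)^n\le e^{K_1H}$ lists of levels. For every $i$, there are thus at most $e^{12K_iH}$ descriptions.

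*Replay.* The arrays $U_1,\dots,U_{i-1}$ and the $i$-th description determine all sizes, queries, masks and trackers of the stopped run. For $i\ge2$, we compute the counts and masks of layers below $i$, and hence the trackers below $i-1$. We read all other updates from the logs. This determines each answer, because $Y$ involves only $\hat N_1$ and the trackers, and so it determines the next request. For $i=1$, the returned levels determine all requests and queries, and the logs determine the rest.

*Concentration.* Fix $i$, the arrays $U_1,\dots,U_{i-1}$, and any description that yields a valid replay. Its sizes, queries, masks and trackers are now deterministic. The counts generated for these sizes from $U_i,\dots,U_I$ are independent Poisson variables. Such counts $N$ satisfy
$$\ln\mathbb E\,e^{\langle N,\varphi\rangle}=\langle\mathbb EN,e^\varphi-1\rangle,$$
and every query has $\langle\mathbb EN_i,q^2\rangle=\lambda$ and $\langle\mathbb EN_i,q\rangle=\lambda\langle a,f\rangle_v$. It follows that the left side $X$ of each of (a)–(c) has $\mathbb Ee^X\le1$:

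- For (a), $e^{1-\mu_i}-1\le2(1-\mu_i)\le\sum q^2/2$, where the sum is over the $m_i$ trims.
- For (b), the variables $Z_i(\omega)$ are independent Poisson with means $\lambda\Delta(\omega)$.
- For (c), take $i=I$ and use $e^y-1-y\le y^2$ for $|y|\le1$.

Apply Markov's inequality and a union bound over $i$, the descriptions, and at most $2Q+2$ statistics for each. The total failure probability is at most
$$\sum_{i\le I}e^{2H-4K_iH}\le Ie^{-2H}\le\delta'/2.$$
For the description of the actual stopped run, the replayed objects and counts are the actual ones. This proves (a)–(c).

Finally, $\exp(T-(e-1)\lambda I|v|)$, evaluated after the sampling step of each request, is a martingale with mean one and at most $n$ steps. Markov's inequality and $\ln(2/\delta')\le\lambda$ give (d) with failure probability at most $\delta'/2$. □

*Proof of Lemma 1.* Work on the event of Lemma 3. We show that the run is not halted.

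Each trim of layer $i$ adds more than $\lambda$ to $\rho_i$, so $\rho_i\ge\lambda m_i$. By (a),
$$\rho_i\le32K_iH,\qquad m_i\le32K_iH/\lambda<K_i. \tag{5}$$

Suppose that tracker $i$ is corrected $K=K_i$ times. Let $\varphi_l=\ln(C_i/\Delta)$ after correction $l$, with $\varphi_0=0$. Let $\hat Z^l$ be the value of $\hat Z_i$ at that correction. On cells not yet created, set $\varphi_l=0$ and $\hat Z^l=Z_i/\lambda$. Then
$$Z_i/\lambda\ge\hat Z^1\ge\dots\ge\hat Z^K,$$
and the total mass lost is at most $\rho/\lambda$, where $\rho=\rho_i+\rho_{i+1}\le48KH$.

Trimming ensures $\langle\hat Z^l,q^2\rangle\le8$ for the query of correction $l$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, that correction satisfies
$$\langle\hat Z^l,\varphi_l-\varphi_{l-1}\rangle-\langle\Delta,e^{\varphi_l}-e^{\varphi_{l-1}}\rangle\ \ge\ \kappa s\langle\hat Z^l-\Delta e^{\varphi_{l-1}},q\rangle-8\kappa^2\ \ge\ \kappa^2. \tag{6}$$

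We also need an upper bound on $\varphi_l$. A correction raises $\langle\Delta,e^\varphi\rangle$ by
$$\kappa s\langle\Delta e^{\varphi_{l-1}},q\rangle\le\kappa s\langle\hat Z^l,q\rangle\le2\kappa T/\lambda\le2^{4I},$$
by (d) and Lemma 2. Hence $\langle\Delta,e^{\varphi_l}\rangle\le2|v|+K2^{4I}\le2^{5I}$. Every cell has size at least $1/n\ge2^{-I}$, so $\varphi_l\le5I$.

Summation by parts, together with $\psi_i\ge\max\{\varphi_K,-7I\}$, gives
$$\sum_{l=1}^K\langle\hat Z^l,\varphi_l-\varphi_{l-1}\rangle=\langle\hat Z^K,\varphi_K\rangle+\sum_{l<K}\langle\hat Z^l-\hat Z^{l+1},\varphi_l\rangle\le\frac{\langle Z_i,\psi_i\rangle+12I\rho}\lambda .$$
Moreover, $\langle\Delta,e^{\psi_i}-e^{\varphi_K}\rangle\le2^{4I+1}e^{-7I}\le\kappa^2/2$, because $I\ge3$. Summing (6) and applying (b), we obtain
$$\lambda\kappa^2(K-1/2)\le16KH+12I\rho\le600IKH.$$
This implies $\lambda\le1200\cdot36^2I^3H<2\cdot10^6I^3H$, a contradiction.

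The stopped run is therefore the whole phase. By (5), the top layer is never trimmed, so (c) gives
$$|\langle\hat N_I,q\rangle-\langle a,f\rangle_v|\le1/8+128H/\lambda<1/4.$$
Combining this with (3) and (d) completes the proof. □

**Note.** In Lemmas 4–6, we assume that the conclusion of Lemma 1 holds in every phase.

**Lemma 4.** *At all times, $\ell\le f\le u$ and $S\subseteq\bar R_0(S_0)$. The order of entry into $S$ extends to a safe order.*

*Proof.* We use induction over requests. While the intervals are valid, every added decision $x$ has an earlier $z\in S$ with $f(z)-Ld(z,x)\ge h$. Thus $S\subseteq\bar R_0(S_0)$, and the order extends by the definition of the closure.

At the next request, $v$ is supported on $S$, so $\langle a,f\rangle_v=\langle a,f^\circ\rangle_v$. By first-order optimality of the closest pair, $\langle a,g\rangle_v\ge\langle a,g_1\rangle_v$ on the upper piece and $\langle a,g\rangle_v\le\langle a,g_0\rangle_v$ on the lower piece. These two bounds differ by at least 1. By Lemma 1, a piece containing $f^\circ$ is never rejected.

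If level $c$ passes, it follows that $f(x)>c$. If it fails, some lower piece won all its comparisons. Then every upper piece was rejected, and $f(x)<c+\eta$. The highest passing level therefore satisfies $c<f(x)<c+2\eta=c+\epsilon_j$. □

**Lemma 5.** *From the end of phase $j$ on, $S\supseteq\bar R_{\epsilon_j}(S_0)$ and $\max_S\ell\ge f^*_{\epsilon_j}-\epsilon_j$.*

*Proof.* We argue as in Lemmas 7 and 8 of Sui et al. (2015). At the end of the phase, suppose that $z\in S$ and $x\notin S$ satisfy $f(z)-\epsilon_j-Ld(z,x)\ge h$. Then $z\in G$, so $\ell(z)\ge f(z)-\epsilon_j$, and expansion would have added $x$. Hence $S$ is closed under $R_{\epsilon_j}$.

A maximizer of $f$ on $S$ belongs to $M$, so its lower bound is at least $f^*_{\epsilon_j}-\epsilon_j$. Afterwards, $S$ and $\ell$ can only increase. □

**Lemma 6.** *Every decision requested in phase $j$ lies in $A_{2\epsilon_j}$.*

*Proof.* For $j=0$, we have $A_2=\bar R_0(S_0)$. Let $j\ge1$, put $\epsilon'=\epsilon_{j-1}=2\epsilon_j$, and let $x$ be requested. If $x\notin\bar R_{\epsilon'}(S_0)$, take $x'=x$ in the definition of $A_{\epsilon'}$.

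Otherwise, $x$ was in $S$ at the end of phase $j-1$. A member of $S$ outside $G\cup M$ never enters that set later. Thus $x$ was in $G\cup M$ at that time, and so $u(x)\le f(x)+\epsilon'$. By Lemma 5, membership in $M$ gives the first condition defining $A_{\epsilon'}$, and membership in $G$ gives the second. □

*Proof of Theorem 1.* The failure probabilities in Lemma 1 sum to $\delta$. All samples and recommendations lie in $S$, so they are safe by Lemma 4 and (A2). Lemma 5 gives the second claim once phase $\lceil\log_2(1/\epsilon)\rceil$ ends.

Let $\pi$ be the safe order from Lemma 4. Every request $(x,S)$ has $\pi[x]\subseteq S$. By Lemma 6, a minimizer for $\Lambda_\pi(A_{2\epsilon_j},\epsilon_j/2)$ serves all requests of phase $j$. By Lemmas 1 and 2, that phase takes at most
$$16I^2\lambda\big(1+\Lambda(A_{2\epsilon_j},\epsilon_j/2)\big)$$
samples. In the phases concerned, $I=O(\ln(2n/\epsilon))$ and $H=O(\ln(2nJ/(\epsilon\delta)))$. Summing over them gives $t^*(\epsilon)$. □

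*Proof of Theorem 2.* We use a change of measure, as in Kaufmann et al. (2016). Let $n_i$ be the expected number of samples at $z_i$ among the first $t$, under $f_0$.

Take $g\in\mathcal G$ with $\min g<-\epsilon$, and let $s$ be the first index with $g(z_s)<-\epsilon$. Define $f_g=g$ on $z_1,\dots,z_s$, and $f_g=g(z_s)-1/4<h$ afterwards. Consecutive values differ by at most $1/4$, the seed is safe, and the reachable set is $\{z_1,\dots,z_s\}$. Thus $f_g$ satisfies (A1)–(A3).

Stop the algorithm when it first selects a decision beyond $z_s$, as a sample or a recommendation, before any observation there. If this has not happened by the recommendation after sample $t$, stop then. The first kind of stop has probability at least $1/2$ under $f_0$ and at most $\delta$ under $f_g$.

A sample at $z_i$ with $i\le s$ contributes relative entropy $-\frac12\ln(1-g(z_i)^2)\le g(z_i)^2$. The chain rule and data processing give
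$$\sum_{i\le s}n_i\,g(z_i)^2\ge\tfrac12\ln\tfrac1\delta-\ln2=\tfrac12\ln\tfrac1{4\delta}.$$

Now let $g_1,g_2\in\mathcal F$ differ by at least $3\epsilon$ at $z_r$. Then $r\le m$. One of $\pm(g_1-g_2)/2$, restricted to $z_1,\dots,z_m$, is a function $g$ as above with $s\le r$. Hence $w(z_i)=n_i/(2\ln\frac1{4\delta})$ satisfies (1) with $\eta=3\epsilon$. The claim follows from $\sum_in_i\le t$. □

*Proof of Proposition 1.* (i) Go through $A$ in a given safe order, selecting each decision that extends the selected sequence as in the definition of $E$. Weight $\eta^{-2}$ on each selected decision satisfies (1).

For the converse, take such a sequence $x_1,\dots,x_E$, with witnessing differences $g_t\in\mathcal G-\mathcal G$. By convexity, we may shrink each so that $|g_t(x_t)|=\eta$. Then $\sum_t\sum_{i\le t}g_t(x_i)^2\le2E\eta^2$. At least $E/2$ indices $i$ therefore satisfy $\sum_{t\ge i}g_t(x_i)^2\le4\eta^2$. Form the chain from these decisions, in their original order. Adding their constraints in (1) gives $E/2\le4\eta^2|w|$.

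(ii) Let $r=\lceil64B\sigma^2/\eta^2\rceil$, and go through $A$ in a given safe order. Select $x$ if its Gaussian process posterior variance, given $r$ observations at each previously selected $x_i$, exceeds $\sigma^2/r$. Each selection adds more than $\frac12\ln2>\frac13$ to the information gain. If there were $\lfloor3\gamma\rfloor+1$ selections, at most $t$ observations would have gain above $\gamma$. So there are at most $3\gamma$ selections.

Give each selected decision weight $4/\eta^2$, which satisfies its own constraints. For an unselected $x$, the posterior variance is
$$\min_\alpha\Big\{\Big\|k(x,\cdot)-\sum_i\alpha_ik(x_i,\cdot)\Big\|_k^2+\frac{\sigma^2}r\|\alpha\|_2^2\Big\}\le\frac{\sigma^2}r .$$
The minimizer has $\|\alpha\|_2\le1$, $\|\alpha\|_1\le\sqrt{3\gamma}$, and residual norm at most $\eta/(8\sqrt B)$. Every $g\in\mathcal F-\mathcal F$ thus satisfies
$$\Big|g(x)-\sum_i\alpha_ig(x_i)\Big|\le\frac\eta4+2\zeta\big(1+\sqrt{3\gamma}\big)\le\frac\eta2 .$$
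If $|g(x)|\ge\eta$, the Cauchy–Schwarz inequality gives $\sum_ig(x_i)^2\ge\eta^2/4$. Hence (1) holds with total weight at most $12\gamma/\eta^2$. □
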